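# How far beyond Turing's computability is program shortening? A busy beaver threshold for the second jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** A size optimizer with tolerance $C$ turns each total program of optimal size $k$ into an equivalent program of size at most $C(k)$. Teytaud observed that every optimizer solves the halting problem. We study how far this bound can be improved in additively optimal programming languages. For unrestricted tolerance, the sets computed by all optimizers are exactly those computable from $0'$. Now let $C(k)=\beta(k+\delta(k))$ for large $k$, where $\beta$ is the busy beaver function relative to $0'$ and $\delta$ is computable and non-decreasing. Every optimizer computes $0''$ if $\sum_k2^{-\delta(k)}$ diverges, and some optimizer does not if this series converges to a computable real.

## 1 Introduction

Genetic programming (GP) searches for short programs with a prescribed behavior. Teytaud [19] studied this task through *optimizers*: maps which send each total program $x$ to an equivalent program of size at most $C(k)$, where $k$ is the size of the shortest program equivalent to $x$. The tolerance $C$ is an arbitrary function. By theorem 1 of [19], no optimizer is computable, and each one solves the halting problem $0'$. Theorem 2 of [19] contrasts this with iterative algorithms (algorithm 1), which asymptotically optimize a compromise between size and expected running time. Two directions are left for further work there: the links with Turing degrees, and a finer comparison of black-box algorithms with algorithms which read the code of the target.

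> **Algorithm 1** Iterative algorithm with target $x$, after [19].
>
> In the white-box version only, read the code of $x$.
> **for** $p=1,2,\dots$ **do**
> &emsp; Receive an example $(n_p,x(n_p))$.
> &emsp; Compute for a finite time and output a program $O_p$.
> **end for**

The second jump $0''$ is enough for exact minimization (see [17]). Meyer [16] proved that the set of minimal programs for partial functions has degree $0''$; see [18, 20] for approximate and truth-table versions. In learning from examples, computable tolerances were studied by Freivalds [11] and Chen [8], and limit-computable ones by Case, Jain and Suraj [7]. Adleman and Blum [1] determined the oracles with which all total computable functions can be learned. The information carried by source code is analyzed in [6, 15]. An optimizer with arbitrary tolerance is a finite-valued version of the standardizing operations of [3, 12].

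To our knowledge, these works do not tell which tolerances force an optimizer to compute $0''$, or whether all do. We consider the following questions, for an additively optimal programming language.

- **Can the lower bound $0'$ be raised for arbitrary tolerance?** No. For each set $Z$ not computable from $0'$, some optimizer does not compute $Z$. Theorem 1 also characterizes the oracles which compute an optimizer.
- **Can an iterative algorithm guarantee a size which depends on the optimal size alone?** Not with success probability $2/3$, even with the source code and an arbitrary tolerance (theorem 2).
- **Which tolerances force $0''$?** Our main result, theorem 3, gives the series criterion stated in the abstract. For instance, with logarithms rounded down, the tolerance
$$\beta(k+\log k+\log\log k)$$
forces $0''$, whereas the tolerance
$$\beta(k+\log k+2\log\log k)$$
does not.
- **Does the source code help?** Below this threshold, convergent black-box and white-box algorithms need the same oracles. Above it, some oracle suffices for the latter and not for the former (corollary 1).

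The negative statements on $0'$ in theorems 1(i) and 2 are close in spirit to the literature on learning and standardization. The main contributions are the other parts of theorem 1 and the two halves of theorem 3.

The same series governs the gaps between variants of the busy beaver function (Gács [14], Andreev [2]) and the oracle use of Chaitin's $\Omega$ [4]. Here it decides whether a Turing reduction exists at all.

## 2 Framework and notations

Programs are binary strings, identified with integers in length-lexicographic order. The size $|x|$ is the length, and logarithms are in base 2. The language is *additively optimal* (a Kolmogorov numbering). This means that $(x,n)\mapsto x(n)$ is partial computable, and that for each partial computable $\psi$ one can compute from $q$ a program for $\psi(q,\cdot)$ of size at most $|q|+O(1)$. This usual assumption is stronger than the counting condition of [19].

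We write $x\equiv y$ if $x$ and $y$ compute the same function, and we let $\mathrm{opt}(x)=\min\{|y|;\ y\equiv x\}$. A *decider* is a total program with values in $\{0,1\}$.

**Definition 1 (Optimizers).** *Let $C:\mathbb N\to\mathbb N$. A $C$-optimizer is a map $P$ from programs to programs such that, for every total $x$,*
$$P(x)\equiv x\quad\text{and}\quad |P(x)|\le C(\mathrm{opt}(x)).$$
*An optimizer is a $C$-optimizer for some $C$.*

Nothing is required on non-total programs. In lower bounds we may assume that $C$ is non-decreasing, by passing to $\max_{i\le k}C(i)$.

"C.e." means computably enumerable. We let $(W_n)$ be the standard list of the $0'$-c.e. sets. The set $J=\{n;\ n\in W_n\}$ has degree $0''$, and $(J_t)$ is a $0'$-computable enumeration of it with $J_0=\emptyset$.

Let $U$ be an optimal machine **with oracle $0'$** for plain Kolmogorov complexity. We set
$$K(j)=\min\{|q|;\ U(q)=j\},\qquad \beta(k)=\max(\{0\}\cup\{j;\ K(j)\le k\}).$$
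For every total $0'$-computable $h$, the optimality of $U$ gives $h(k)\le\beta(k)$ for large $k$. It also gives a constant $c$ such that, for all $k$,
$$h(\beta(k))\le\beta(k+c).\tag{1}$$

A total function $L:\mathbb N\to\mathbb N$ is a *lower function* if the relation $L(q)>j$ is $0'$-c.e. Such a function can be written as
$$L(q)=\liminf_s a(q,s)\tag{2}$$
with $a$ computable. Indeed, $L(q)\le j$ is $\Pi^0_2$, so it holds if and only if some computable predicate $Q(q,j,s)$ holds for infinitely many $s$. Take for $a(q,s)$ the least $j\le s$ satisfying $Q(q,j,s)$, or $s$ if there is none.

The *columns* of $F\subseteq\mathbb N^2$ are the sets $F_k=\{j;\ (k,j)\in F\}$. We let $F^{\ge t}=\{(k,j)\in F;\ j\ge t\}$.

Section 3 treats arbitrary tolerances and section 4 treats iterative algorithms. Section 5 establishes the threshold, and section 6 sums up.

## 3 General case: finite time algorithms with an oracle

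**Theorem 1 (Arbitrary tolerance).**

*(i) Every optimizer computes $0'$, and none is computable from $0'$.*

*(ii) For every set $Z$ not computable from $0'$, some optimizer does not compute $Z$.*

*(iii) An oracle $A$ computes an optimizer if and only if $A$ computes $0'$ and the graph of every lower function is contained in an $A$-computable set with finite columns.*

We need four lemmas, which also serve in section 5. The first one provides all our hard instances.

**Lemma 1 (Hard instances).** *Let $L$ be a lower function. There are a constant $c$ and a $0'$-computable map $(q,j)\mapsto x_{q,j}$ such that, for every $q$:*

- *the programs $x_{q,j}$ with $j\ge L(q)$ are equivalent deciders, and they satisfy $\mathrm{opt}(x_{q,j})\ge L(q)$;*
- *$|x_{q,0}|\le|q|+c$.*

**Proof:** Take $a$ as in eq. 2.

Step 1: a computable process. Given $q$, we maintain a binary sequence $\gamma$ and markers $\ell_0\le\ell_1\le\dots$, all initially zero. Stage $s$ has two parts.

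- For all $i\ge a(q,s)$, replace $\ell_i$ by $\max(\ell_i,s)$.
- Call a program $p$ *threatening* if $|p|\le s$ and, on each input $n\le\ell_{|p|}$, it outputs $\gamma(n)$ within $s$ steps. If there is one, *attack* the least one: with $n=\ell_{|p|}$, flip $\gamma(n)$, and replace $\ell_i$ by $\max(\ell_i,n+1)$ for all $i\ge|p|$.

The markers stay ordered and never decrease. The state has a finite description at each stage.

Step 2: for each $j$, there is a least stage $s_j$ from which on no program of size $<j$ is attacked. We have $s_0=0$. Suppose that $s_j$ exists. From then on, each flip occurs at a position at least the current $\ell_j$, so the values of $\gamma$ below $\ell_j$ are final. A program of size $j$ attacked from then on disagrees with such a final value, and is never threatening again. Hence $s_{j+1}$ exists. The oracle $0'$ computes $s_j$ from $(q,j)$.

Step 3: the programs. On input $n$, the program $x_{q,j}$ waits for a stage $s\ge s_j$ at the beginning of which $\ell_j>n$, and outputs the current $\gamma(n)$. As $s_0=0$, the function $(q,n)\mapsto x_{q,0}(n)$ is partial computable. So we can take $|x_{q,0}|\le|q|+c$.

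If $j\ge L(q)$, then $a(q,s)\le j$ infinitely often and $\ell_j\to\infty$. By step 2, $\gamma$ converges pointwise to some $\gamma_\infty$, and $x_{q,j}$ computes $\gamma_\infty$.

Step 4: the optimal size. Let $j<L(q)$. Then $a(q,s)>j$ for large $s$, and there are finitely many attacks on programs of size $\le j$. So $\ell_j$ is eventually constant. A program of size $j$ computing $\gamma_\infty$ would be threatening at all late stages. Each of these stages would attack a program of size $\le j$, which contradicts step 2. □

An optimizer therefore certifies lower bounds on $K$. We state this under a weaker hypothesis, for use in section 4.

**Lemma 2 (Certificates).** *Let $C$ be non-decreasing and let $A$ compute $0'$. Let $R$ be an $A$-c.e. set such that, for every decider $x$ and every integer $b$,*
$$C(\mathrm{opt}(x))\le b\ \Longrightarrow\ (x,b)\in R\ \Longrightarrow\ \mathrm{opt}(x)\le b.\tag{3}$$
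*Then there are a constant $c$ and an $A$-c.e. set $\Gamma$ such that*
$$j>\max(\beta(k),C(k+c))\ \Longrightarrow\ (k,j)\in\Gamma\ \Longrightarrow\ K(j)>k.\tag{4}$$
*In particular, $A$ is not computable from $0'$.*

**Proof:** Let $L(q)=U(q)$ if $U(q)$ halts, and $L(q)=0$ otherwise. Apply lemma 1 to this lower function. Enumerate $(k,j)$ in $\Gamma$ when $j\ge1$ and, for each $q$ of size $\le k$, either $U(q)$ halts with a value other than $j$, or $(x_{q,j},j-1)\in R$.

Suppose that $U(q)=j\ge1$ with $|q|\le k$. Then $x_{q,j}$ is a decider with $\mathrm{opt}(x_{q,j})\ge j$, so both alternatives fail for $q$. This proves the second implication.

Suppose now that $j>\max(\beta(k),C(k+c))$ and $|q|\le k$. If $U(q)$ halts, its value is not $j$. Otherwise $L(q)=0$, so $x_{q,j}$ is a decider equivalent to $x_{q,0}$. Then $\mathrm{opt}(x_{q,j})\le k+c$ and $(x_{q,j},j-1)\in R$. This proves the first implication.

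The last claim is Berry's paradox. If $\Gamma$ were $0'$-c.e., the first $j$ enumerated in $\Gamma_k$ would satisfy $k<K(j)\le\log k+O(1)$ for all $k\ge1$. □

We turn to the construction of optimizers. Let $\mathrm{out}(e)$ be the sequence $e(0),e(1),\dots$, stopped just before the first undefined value if there is one. Let $v(e)$ be the least total program whose sequence of values extends or equals $\mathrm{out}(e)$. We set
$$V=\{(|e|,v(e));\ e\text{ a program}\}.$$
The column $V_k$ has at most $2^k$ elements. The next lemma shows that it suffices to know a superset of $V$ with finite columns. It uses the classical amalgamation of programs, attributed to Wiehagen (see [6]).

**Lemma 3 (Amalgamation).** *There is a computable non-decreasing $h$ with the following property. If $F\supseteq V$ has finite columns, then $F\oplus0'$ computes an optimizer with tolerance $k\mapsto h(\max(F_0\cup\dots\cup F_k))$.*

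**Proof:** Two programs *conflict* if both halt on some input, with different values. The oracle $0'$ decides this. Given $x$, proceed as follows.

1. Find $n$ such that each $p\le x$ which conflicts with $x$ does so on an input $<n$. If $x$ diverges on an input $<n$, return $x$.
2. Find the least $e$ which halts and agrees with $x$ on all inputs $<n$.
3. Compute $D=\{p\in F_{|e|};\ p\le x\text{ and }p\text{ does not conflict with }x\}$.
4. Return the amalgam of $D$. This program depends only on $D$. It runs the members of $D$ in parallel and outputs the first answer.

Let $x$ be total. Then $e\le x$ and $|e|\le\mathrm{opt}(x)$. By the choice of $n$, the program $e$ does not conflict with $x$. Hence $x$ extends $\mathrm{out}(e)$, and $v(e)\le x$.

The program $v(e)$ also agrees with $x$ below $n$, so it does not conflict with $x$ either. Being total, it is equivalent to $x$. It belongs to $D$, so the amalgam is equivalent to $x$. It remains to define $h(M)$ as the largest size of the amalgam of a subset of $\{0,\dots,M\}$. □

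To choose $F$, we use hitting sets. Let $(w_k)$ be a computable sequence of positive rationals. The *weight* of $S\subseteq\mathbb N^2$ is $w(S)=\sum_{(k,j)\in S}w_k$. A set of finite weight has finite columns.

Let $\mathcal T$ be a $0'$-c.e. family of finite subsets of $\mathbb N^2$. A set *hits* $\mathcal T$ if it meets each member of $\mathcal T$. Let $\mu(\mathcal T)$ be the infimum of the weights of such sets, with $\inf\emptyset=\infty$. Let $\mathcal T[t]$ consist of the members which are enumerated within $t$ steps and are contained in $\mathbb N\times[0,t)$. The sequence $\mu_t=\mu(\mathcal T[t])$ is non-decreasing, and it is $0'$-computable uniformly in an index of $\mathcal T$.

**Lemma 4 (Lightest hitting sets).** *We have $\mu_t\to\mu(\mathcal T)$. In particular, the relation $\mu(\mathcal T)>r$, for rational $r$, is uniformly $0'$-c.e. If $\mu(\mathcal T)<\infty$, then some $S$ hits $\mathcal T$ and satisfies*
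$$\forall t,\quad w(S^{\ge t})\le\mu(\mathcal T)-\mu_t.\tag{5}$$

**Proof:** Clearly $\lim\mu_t\le\mu(\mathcal T)$, so we may assume that this limit is finite. Take a lightest hitting set for each $\mathcal T[t]$. A subsequence of these sets converges pointwise to some $S$.

As the members of $\mathcal T$ are finite, $S$ hits $\mathcal T$. Each finite subset of $S$ has weight at most $\lim\mu_t$. So $w(S)=\lim\mu_t=\mu(\mathcal T)$. Finally, $S\setminus S^{\ge t}$ hits $\mathcal T[t]$ and thus has weight at least $\mu_t$. □

Let $(\Phi_e)$ list the machines which use $0'$ and a second oracle $F\subseteq\mathbb N^2$. A *run* of $\Phi_e$ on $n$ is a pair $(G,T)$ of disjoint finite sets describing a halting computation on $n$. Here $G$ is the set of queries to $F$ answered yes, and $T$ is the set of those answered no. Runs and their outputs are uniformly $0'$-c.e.

**Proof of theorem 1:**

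(i) The first claim is from [19]. An optimizer $P$ takes finitely many values on the programs for the zero function. A total $x$ computes the zero function if and only if $P(x)$ is one of these values. Applying this to the program which outputs 1 on $s$ exactly when a given machine halts within $s$ steps, and 0 otherwise, we compute $0'$.

For the second claim, apply lemma 2 with $A=P$ and
$$R=\{(x,b);\ |P(x)|\le b\}.\tag{6}$$

(ii) We use a compactness argument in the style of [10]. Take $w_k=4^{-k}$, so that $w(V)\le2$. We maintain two disjoint growing sets: $X$, of finite weight, and $N$, computable. Initially $X=V$ and $N=\emptyset$. The set $F$ will be the union of all the values of $X$, so it will avoid all the values of $N$.

At stage $e$, for $i\in\{0,1\}$, let
$$\mathcal T_{n,i}=\{T\setminus N;\ (G,T)\text{ is a run of }\Phi_e\text{ on }n\text{ with output }i,\ G\cap N=\emptyset\}.$$
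Fix an integer $r\ge w(X)$. The set $E=\{(n,i);\ \mu(\mathcal T_{n,i})>r\}$ is $0'$-c.e., so it is not the graph of the characteristic function of $Z$. One of two cases occurs.

- Some $(n,1-Z(n))$ is in $E$. Then $X$ does not hit $\mathcal T_{n,1-Z(n)}$. So some run $(G,T)$ with output $1-Z(n)$ has $G\cap N=T\cap X=\emptyset$. Add $G$ to $X$ and $T$ to $N$. Now $\Phi_e^F(n)=1-Z(n)$.
- Some $(n,Z(n))$ is not in $E$. Take $S$ of finite weight hitting $\mathcal T_{n,Z(n)}$, and add $S\setminus N$ to $X$. Now $F$ avoids $N$ and hits $\mathcal T_{n,Z(n)}$, so $\Phi_e^F(n)$ cannot output $Z(n)$.

End the stage by adding to $N$ all the pairs $(e,j)$ outside $X$. This freezes the finite column $X_e$ and keeps $N$ computable.

Thus $F\supseteq V$ has finite columns and $F\oplus0'$ does not compute $Z$. Lemma 3 concludes.

(iii) Let $P$ be an optimizer and $L$ a lower function. By lemma 1, the set $\{(q,j);\ |P(x_{q,j})|\ge j\}$ contains the graph of $L$. Its columns are finite, because $|P(x_{q,j})|$ is bounded for $j\ge L(q)$. It is $P$-computable by (i).

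Conversely, $v(e)\le j$ is a $\Pi^0_2$ relation, so $v$ is a lower function. Take an $A$-computable set with finite columns which contains its graph. For each $k$, merge the columns indexed by the programs of size $k$. Lemma 3 applies to the resulting set. □

## 4 Iterative algorithms

In theorem 2 of [19], the outputs are eventually correct and of bounded size, but the bound involves the expected running time of the target. No function of the optimal size can replace this bound, even if the outputs may oscillate forever.

**Theorem 2.** *Let $C$ be any function. No randomized white-box iterative algorithm has the following property.*

*For every decider $x$, and every computable law of full support on $\mathbb N$ under which $x$ has finite expected running time, if the $n_p$ are drawn independently from this law, then with probability at least $2/3$ all but finitely many $O_p$ satisfy $O_p\equiv x$ and $|O_p|\le C(\mathrm{opt}(x))$.*

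**Proof:** Assume that such an algorithm exists, with $C$ non-decreasing.

1. Given $x$, generate examples as follows. Draw $n$ with probability $2^{-n-1}$ and run $x$ on $n$. If this takes $\tau$ steps, return $(n,x(n))$ with probability $2^{-\tau}$, and $(0,x(0))$ otherwise. For a decider $x$, this law is computable and has full support. The expected running time exceeds the running time on $0$ by at most 1.

2. Feed the algorithm with $x$ and these examples. Let $E_{x,b,t}$ be the event that no output of rank $\ge t$ has size $>b$. The probability of its complement is lower semicomputable, uniformly in $(x,b,t)$. Therefore
$$R=\{(x,b);\ \exists t,\ \mathrm{Proba}(E_{x,b,t})\ge1/2\}$$
is $0'$-c.e.

3. Let $x$ be a decider. If $b\ge C(\mathrm{opt}(x))$, the increasing union of the $E_{x,b,t}$ has probability at least $2/3$, so $(x,b)\in R$. If $(x,b)\in R$, some $E_{x,b,t}$ meets the event of success, so $\mathrm{opt}(x)\le b$.

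4. Thus eq. 3 holds with $A=0'$, which contradicts lemma 2. □

## 5 Complexity: the threshold for $0''$

**Theorem 3 (Threshold).** *Let $\delta:\mathbb N\to\mathbb N$ be computable and non-decreasing.*

*(a) Assume that $\sum_k2^{-\delta(k)}=\infty$ and that $C(k)\le\beta(k+\delta(k))$ for all large $k$. Then every $C$-optimizer computes $0''$.*

*(b) Assume that $\sum_k2^{-\delta(k)}$ converges to a computable real, that $C(k)\ge k$ for all $k$, and that $C(k)\ge\beta(k+\delta(k))$ for all large $k$. Then some $C$-optimizer does not compute $0''$.*

The degree in (a) is optimal, as $0''$ computes an exact optimizer. The case $\delta=0$ already covers every $0'$-computable tolerance.

### 5.1 Divergent series

The set of all true lower bounds on Kolmogorov complexity determines the halting problem; see [5] for refinements. Lemma 2 only guarantees such bounds for very large integers. We therefore ask for many certificates at once, and we need a covering lemma.

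The lemma can be read as a statement on firefighting in trees, where the same sum appears in [9].

**Lemma 5 (Covering).** *Let $\Pi_1,\dots,\Pi_d$ be partitions of a finite non-empty set, each refining the previous one. Let $r_1,\dots,r_d\in\mathbb N$ satisfy $\sum_ir_i/\#\Pi_i\ge1$. Then the set can be covered by choosing at most $r_i$ classes of each $\Pi_i$.*

**Proof:** We use induction on $d$. Let $\theta=r_1/\#\Pi_1$. If $\theta\ge1$, which is the case when $d=1$, take all the classes of $\Pi_1$.

Otherwise, remove $r_1$ classes of $\Pi_1$ chosen uniformly at random. For $i\ge2$, let $n_i\ge1$ be the number of remaining classes of $\Pi_i$. Then $\mathbb En_i=(1-\theta)\#\Pi_i$. By Jensen's inequality,
$$\mathbb E\sum_{i\ge2}\frac{r_i}{n_i}\ \ge\ \frac1{1-\theta}\sum_{i\ge2}\frac{r_i}{\#\Pi_i}\ \ge\ 1.$$
So, for some choice, the induction hypothesis applies to the remaining set. □

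**Proof of theorem 3(a):** Passing to the running maximum of $C$ preserves the assumption. Let $P$ be a $C$-optimizer. It computes $0'$ by theorem 1. Lemma 2, applied to eq. 6, gives a constant $c$ and a $P$-c.e. set $\Gamma$.

Step 1: scales. Let $g(k)=k+c+\delta(k+c)$. By eq. 4, there is $k_0$ such that $(k,j)\in\Gamma$ whenever $k\ge k_0$ and $j>\beta(g(k))$. The series $\sum_k2^{k-g(k)}$ diverges. So we can compute from $n$ a finite interval $I_n$, starting at $\max(n,k_0)$, such that
$$\sum_{k\in I_n}\frac{2^{k-n}}{2^{g(k)+1}}\ge1.\tag{7}$$

Step 2: guesses. Let $H_t(k)$ be the set of strings of size $\le g(k)$ on which $U$ halts within $t$ steps, and let
$$j_t(k)=1+\max(\{0\}\cup U(H_t(k))).$$
Say that $t$ *clears* $n$ if $n\notin J_t$ and $(k,j_t(k))\in\Gamma$ for all $k\in I_n$. This relation is $P$-c.e. If $n\notin J$, then every large $t$ clears $n$, because $j_t(k)$ is eventually $\beta(g(k))+1$.

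Step 3: covering the premature guesses. Suppose that $n$ enters $J$ at stage $s\ge1$. For $k\in I_n$, partition $\{0,\dots,s-1\}$ according to the value of $H_t(k)$.

The sets $H_t(k)$ grow with $t$ inside a set of $2^{g(k)+1}-1$ strings, so there are at most $2^{g(k)+1}$ classes. The partitions are nested, since $H_t(k+1)$ determines $H_t(k)$. By eq. 7 and lemma 5, some cover uses at most $2^{k-n}$ classes at each scale $k$. Given $n\in J$, the oracle $0'$ finds $s$ and the first such cover.

Step 4: compressing them. On a class chosen at scale $k$, the integer $j_t(k)$ is constant. Describe it by a self-delimiting code of $n$, followed by the rank of the class among those chosen at this scale, written on exactly $k-n$ bits. The length of the second part gives $k$. Hence
$$K(j_t(k))\le k-n+2\log(n+1)+O(1).$$
This is at most $k$ when $n$ exceeds some constant $n_0$, and then $(k,j_t(k))\notin\Gamma$. Each $t<s$ lies in a chosen class, and $n\in J_t$ for $t\ge s$. So no $t$ clears $n$.

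Step 5: for $n>n_0$, we have shown that $n\notin J$ if and only if some $t$ clears $n$. Thus both $J$ and its complement are $P$-c.e., and $P$ computes $J$. □

### 5.2 Convergent series

We follow the proof of theorem 1(ii), but we must now bound the integers added to $F$. The main point is that the elements of a lightest hitting set are bounded by integers with short descriptions, because of eq. 5.

As the sum of the series is computable, there is a computable sequence $0=k_0<k_1<\dots$ such that $\sum_{k\ge k_i}2^{-\delta(k)}\le8^{-i}$ for $i\ge1$. Let $\sigma(k)=i$ for $k_i\le k<k_{i+1}$. Then $\sigma\to\infty$ and $\delta\ge3\sigma$. From now on we use the weights
$$w_k=2^{-\lambda(k)},\qquad\text{where}\quad\lambda(k)=k+\delta(k)-2\sigma(k).$$
They satisfy $\sum_k2^kw_k\le k_1+\sum_{i\ge1}2^{-i}<\infty$.

**Definition 2 (Tame sets).** *A set $X\subseteq\mathbb N^2$ is tame if there is a $0'$-computable non-decreasing sequence of rationals $\alpha_t$, with a finite limit $\alpha$, such that $w(X^{\ge t})\le\alpha-\alpha_t$ for all $t$.*

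Subsets and finite unions of tame sets are tame. Each set $\mathbb N\times[0,t)$ has finite weight and is tame. So are the hitting sets provided by lemma 4.

We recall a standard bound on the speed of convergence (compare [2, theorem 1(i)]). Adding a constant to the sequence, we may assume that $0<\alpha\le2^{c_1}$ for some $c_1\in\mathbb N$. Given $m$, let $z$ be the largest integer with $z2^{-m}<\alpha$, and let $\pi_m$ be $z$ written on exactly $m+c_1$ bits. From $\pi_m$, the oracle $0'$ computes $m$ and the least $t=t(m)$ with $\alpha_t>z2^{-m}$. So, for a constant $c$ depending on the sequence,
$$\alpha-\alpha_{t(m)}<2^{-m}\quad\text{and}\quad t(m)\le\beta(m+c).\tag{8}$$
Consequently, for all $j$ and $m$,
$$\alpha-\alpha_j\ge2^{-m}\ \Longrightarrow\ j\le\beta(m+c).\tag{9}$$

**Lemma 6.** *The set $V$ is tame. There is $d\in\mathbb N$ such that $j\le\beta(\lambda(k)+d)$ for all $(k,j)\in V$.*

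**Proof:** If $e$ is total, then $v(e)\le e$. Otherwise, $0'$ finds the first input on which $e$ diverges, and hence a program $u(e)$ for $\mathrm{out}(e)$ followed by zeros. The function $u$ is partial $0'$-computable, and $v(e)\le u(e)$ on its domain. Let
$$\alpha_t=\sum_{e<t}w_{|e|}+\sum_{e\in D_t}w_{|e|},$$
where $D_t$ is the set of $e<t$ such that $u(e)$ is computed within $t$ steps and $u(e)<t$.

The limit $\alpha$ is at most $2\sum_k2^kw_k$. If $v(e)\ge t$, then one of the terms which $e$ contributes to $\alpha$ is missing from $\alpha_t$. So $V$ is tame. For $(k,j)\in V$ we get $\alpha-\alpha_j\ge w_k$, and eq. 9 applies. □

Define
$$\rho(k)=\lambda(k)+\sigma(k)+d,\qquad B=\{(k,j);\ j\le\beta(\rho(k))\}.$$
The set $B$ is $0'$-c.e., has finite columns, and contains $V$.

By eq. 9, each tame set lies in $B$ up to finitely many exceptions. We will add infinitely many tame sets to $F$, so we need a statement without exceptions.

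**Lemma 7 (Staying inside $B$).** *Let $X\subseteq B$ be tame. Let $(\mathcal T_n)$ be uniformly $0'$-c.e. families of finite subsets of $\mathbb N^2$, such that $X$ hits $\mathcal T_n$ for every $n\in J$. Then, for some $n\notin J$, a tame subset of $B$ hits $\mathcal T_n$.*

**Proof:** Let $(\alpha_t)$ witness that $X$ is tame, with $\pi_m$, $t(m)$ and $c$ as above. The set $X^{0}=\{(k,j)\in X;\ \sigma(k)\le c\}$ is finite. These data, together with the families $(\mathcal T_n)$, are now fixed.

Let $i\ge1$ be a parameter, to be chosen in step 3. Set
$$m=1+\max_{k<k_i}\lambda(k),\qquad t=t(m).$$
Then $m$ is computable from $i$, and $\lambda(k)\ge m$ implies $\sigma(k)\ge i$.

Step 1: a known set containing most of $X$. Let
$$Y=X^0\cup\{(k,j);\ \sigma(k)>c,\ j<t,\ w_k\le\alpha_t-\alpha_j+2^{-m}\}.$$
This set is tame, and it is $0'$-computable uniformly in $(m,t)$.

Each $(k,j)\in X$ satisfies $w_k\le\alpha-\alpha_j<\alpha_t-\alpha_j+2^{-m}$. Hence $X\setminus Y\subseteq X^{\ge t}$, and
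$$w(X\setminus Y)<2^{-m}.\tag{10}$$

We check that $Y\subseteq B$. This is clear for $X^0$, so let $(k,j)\in Y$ with $\sigma(k)>c$.

- If $\lambda(k)\ge m$, then $j<t\le\beta(\lambda(k)+c)$ by eq. 8.
- If $\lambda(k)<m$, then $\alpha-\alpha_j\ge w_k-2^{-m}\ge w_k/2$. So $j\le\beta(\lambda(k)+1+c)$ by eq. 9.

In both cases $j\le\beta(\rho(k))$.

Step 2: the choice of $n$. Let $\mathcal T'_r$ consist of the members of $\mathcal T_r$ which are disjoint from $Y$. By lemma 4, the set
$$E=\{r;\ \mu(\mathcal T'_r)>2^{-m}\}$$
equals $W_n$ for an index $n$ computable from $(m,t)$.

For $r\in J$, the set $X\setminus Y$ hits $\mathcal T'_r$. So $E\cap J=\emptyset$ by eq. 10. Since $n\in E$ is equivalent to $n\in J$, the integer $n$ belongs to neither set.

Therefore $\mu=\mu(\mathcal T'_n)\le2^{-m}$. Let $(\mu_s)$ and $S$ be given by lemma 4 for $\mathcal T'_n$. The set $Y\cup S$ is tame and hits $\mathcal T_n$.

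Step 3: $S\subseteq B$ if $i$ is large. Let $(k,j)\in S$. By eq. 5,
$$w_k\le\mu-\mu_j\le\mu\le2^{-m}.$$
Hence $\lambda(k)\ge m$ and $\sigma(k)\ge i$. Let $z$ be the largest integer with $zw_k<\mu$, so that $0\le z<2^{\lambda(k)-m}$. Let $s$ be least with $\mu_s>zw_k$. Then $\mu-\mu_s<w_k\le\mu-\mu_j$, and so $j<s$.

Describe $s$ by the concatenation of three strings:

- a self-delimiting code of $i$;
- the string $\pi_m$;
- the integer $z$, written on exactly $\lambda(k)-m$ bits.

The first string gives $m$, and hence the length of the second. The second gives $t$, and hence $n$ and the approximations to $\mu$. The third gives $z$ and, through its length, $w_k$. Thus
$$K(s)\le\lambda(k)+2\log i+c',$$
where $c'$ depends on the fixed data but not on $i$, $k$ or $j$.

Choose $i$ with $2\log i+c'\le i$. Then $K(s)\le\lambda(k)+\sigma(k)\le\rho(k)$, and $j<s\le\beta(\rho(k))$. □

**Proof of theorem 3(b):**

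Step 1: construction of $F$. We maintain two disjoint growing sets: a tame set $X\subseteq B$ and a finite set $N$. Initially $X=V$ and $N=\emptyset$. Again, $F$ is the union of all the values of $X$.

Stage $e$ ensures that the domain of $\Phi_e^F$ is not the complement of $J$. Let
$$\mathcal T_n=\{T\setminus N;\ (G,T)\text{ is a run of }\Phi_e\text{ on }n,\ G\subseteq B\setminus N\}.$$
These families are uniformly $0'$-c.e., since $B$ is $0'$-c.e. There are two cases.

- For some $n\in J$, the set $X$ does not hit $\mathcal T_n$. Then some run $(G,T)$ on $n$ has $G\subseteq B\setminus N$ and $T\cap X=\emptyset$. Add $G$ to $X$ and $T$ to $N$. Now $\Phi_e^F(n)$ halts, although $n\in J$.
- Otherwise, lemma 7 gives $n\notin J$ and a tame $X'\subseteq B$ hitting $\mathcal T_n$. Add $X'\setminus N$ to $X$. Now $F\subseteq B\setminus N$ and $F$ hits $\mathcal T_n$, so no run on $n$ agrees with $F$. Hence $\Phi_e^F(n)$ diverges, although $n\notin J$.

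We obtain $V\subseteq F\subseteq B$ such that $F\oplus0'$ does not compute $0''$.

Step 2: the tolerance. By lemma 3 and eq. 1, $F\oplus0'$ computes an optimizer with tolerance at most $\beta(\max_{l\le k}\rho(l)+c)$, for some constant $c$.

We have $\rho(l)=l+\delta(l)-\sigma(l)+d$. So $\rho(l)+c\le l+\delta(l)$ for all but finitely many $l$. As $k+\delta(k)$ increases to infinity, the tolerance is at most $\beta(k+\delta(k))\le C(k)$ for all $k$ beyond some $k^*$.

Step 3: small sizes. Only finitely many total functions have optimal size $\le k^*$. Store a shortest program for each of them. On input $x$, first test with $0'$ whether a stored program has no conflict with $x$, and return it if so. Since $C(k)\ge k$, the modified map is a $C$-optimizer. It is still computable from $F\oplus0'$. □

### 5.3 Black-box versus white-box

Consider deterministic iterative algorithms with an oracle $A$, which receive the examples in the order $0,1,2,\dots$. Say that such an algorithm *$C$-converges* if, for every total target $x$, its outputs are eventually equal to one program $y\equiv x$ with $|y|\le C(\mathrm{opt}(x))$.

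**Corollary 1 (The value of source code).** *Let $C(k)\ge k$ for all $k$.*

*Under the assumptions of theorem 3(a), black-box and white-box $C$-convergence are possible with exactly the same oracles, namely those $A$ whose jump $A'$ computes $0''$.*

*Under the assumptions of theorem 3(b), some oracle allows white-box $C$-convergence, and allows black-box convergence for no tolerance at all.*

**Proof:** Adleman and Blum [1] proved that, if an $A$-computable learner converges from examples to a correct program for every total computable function, then $A'$ computes $0''$.

Conversely, if $A'$ computes $0''$, then $A$ decides totality in the limit. At round $p$, output the least program $\le p$ which currently seems total and does not contradict the examples within $p$ steps (any program if there is none). This converges to the least correct program.

Next, white-box $C$-convergence is possible if and only if $A'$ computes a $C$-optimizer. One direction is the limit lemma. For the other, given $x$, search with $A'$ in parallel for a time after which the output never changes and for an input on which $x$ diverges. Return the final output or $x$, according to which search succeeds first. Theorem 3(a) now gives the first claim.

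For the second claim, take $P$ from theorem 3(b). By Friedberg's theorem [13], every oracle which computes $0'$ is Turing equivalent to a jump. So $P$ is equivalent to some $A'$, and this $A'$ does not compute $0''$. □

## 6 Conclusion

For additively optimal languages, our results compare with those of [19] as follows.

- For arbitrary tolerance, the halting problem in theorem 1 of [19] cannot be replaced by any problem which it does not solve. This lower bound is nevertheless not attained, so there is no least Turing degree of an optimizer (theorem 1).
- The dependence on running time in theorem 2 of [19] cannot be traded for a weaker guarantee on size (theorem 2).
- The lower bound rises to $0''$ for tolerances up to $\beta(k+\delta(k))$ when $\sum_k2^{-\delta(k)}$ diverges. It does not when the sum is finite and computable (theorem 3). The same threshold decides whether the source code lets a convergent iterative algorithm use a weaker oracle (corollary 1).

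Theorem 3 does not cover convergent series with a non-computable sum. We have also considered size only, and leave open the degrees of the time and space optimizers in corollaries 2 and 3 of [19].

## References

1. L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56(3):891–900, 1991.
2. M. Andreev. Busy beavers and Kolmogorov complexity. In *CiE 2016*. arXiv:1703.05170.
3. G. Baliga and A. Shende. Learning-theoretic perspectives of acceptable numberings. *Annals of Mathematics and Artificial Intelligence*, 17, 1996.
4. G. Barmpalias, N. Fang, and A. Lewis-Pye. Optimal asymptotic bounds on the oracle use in computations from Chaitin's Omega. arXiv:1602.03208, 2016.
5. L. Bienvenu, A. Romashchenko, A. Shen, A. Taveneaux, and S. Vermeeren. The axiomatic power of Kolmogorov complexity. arXiv:1301.3392, 2013.
6. V. Brattka. On the complexity of computing Gödel numbers. arXiv:2302.04213, 2023.
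7. J. Case, S. Jain, and M. Suraj. Not-so-nearly-minimal-size program inference. In *Algorithmic Learning for Knowledge-Based Systems*, LNAI 961. Springer, 1995.
8. K.-J. Chen. Tradeoffs in the inductive inference of nearly minimal size programs. *Information and Control*, 52:68–86, 1982.
9. P. Coupechoux, M. Demange, D. Ellison, and B. Jouve. Firefighting on trees. arXiv:1902.02159, 2019.
10. D. Dzhafarov and C. Jockusch. Ramsey's theorem and cone avoidance. *Journal of Symbolic Logic*, 74(2):557–578, 2009.
11. R. Freivalds. Minimal Gödel numbers and their identification in the limit. In *MFCS 1975*, LNCS 32. Springer, 1975.
12. R. Freivalds, E. Kinber, and R. Wiehagen. Connections between identifying functionals, standardizing operations, and computable numberings. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 30, 1984.
13. R. Friedberg. A criterion for completeness of degrees of unsolvability. *Journal of Symbolic Logic*, 22:159–160, 1957.
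14. P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.
15. M. Hoyrup and C. Rojas. On the information carried by programs about the objects they compute. *Theory of Computing Systems*, 61, 2017.
16. A. R. Meyer. Program size in restricted programming languages. *Information and Control*, 21(4):382–394, 1972.
17. L. K. Schubert. Iterated limiting recursion and the program minimization problem. *Journal of the ACM*, 21(3), 1974.
18. J. Teutsch and M. Zimand. On approximate decidability of minimal programs. arXiv:1409.0496, 2014.
19. O. Teytaud. Slightly beyond Turing's computability for studying genetic programming. In *Machines, Computations, and Universality*, 2007.
20. D. J. Webb. On Meyer's minimal indices question. arXiv:2612.40960, 2026.
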